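# A Short Proof of the Orthonormal Property of the NIC Algorithm Under Subspace Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hua and Chen showed in 2004 that the batch NIC algorithm, with any fixed leakage factor strictly between zero and one, makes its weight matrix asymptotically orthonormal, provided that the component of this matrix outside the principal subspace tends to zero. Their proof studies a perturbed recursion of singular values in four cases. This correspondence gives a short proof with no cases. The next Gram matrix is, up to a vanishing error, a weighted average of the current one, its inverse, and the identity, and one passage to the upper limit completes the argument. Under the same hypotheses, we also show that the weight matrix itself has a limit. No eigenvalue gap is needed.**

## I. Introduction

Many tasks in signal processing call for a basis of the principal subspace of a covariance matrix, preferably an orthonormal one. Power-based algorithms [2] obtain a basis by repeated multiplication with that matrix. Two members of this family are the PAST algorithm of Yang [3] and the "novel information criterion" (NIC) algorithm of Miao and Hua [4], which mixes the PAST update with the previous estimate. The NIC algorithm has no orthonormalization step, yet its estimates are observed to become orthonormal. Its convergence was analyzed for an arbitrarily small leakage factor in [4] and for the associated flow in [5].

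For a fixed leakage factor, Hua and Chen [1, Lemma 2] proved that convergence of the subspace forces orthonormality. Theirs is the only earlier proof we know. It first bounds the iterates, then derives a perturbed scalar recursion for each singular value. It examines four cases, according to the positions of two consecutive values relative to one, and uses two coupled tolerances to handle the perturbation.

We recall the algorithm and the result in Section II. In Section III, we replace the scalar recursion, the four cases, and the coupled tolerances by one averaging argument. No result of [1] is assumed.

## II. NIC Algorithm and Its Orthonormal Property

Let $\mathbf C$ be a constant $n\times n$ Hermitian matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n\ge0$. Let $p<n$ and $\lambda_p>0$. The batch NIC algorithm updates a complex $n\times p$ weight matrix by

$$\mathbf W(k+1)=(1-\alpha)\mathbf W(k)+\alpha\mathbf C\mathbf W(k)\left(\mathbf W(k)^H\mathbf C\mathbf W(k)\right)^{-1} \tag{1}$$

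where $\alpha$ is the leakage factor. The condition $\lambda_p>0$ is necessary for the inverse to exist.

Write $\mathbf C=\mathbf U\Lambda\mathbf U^H$, with $\mathbf U$ unitary and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$, and partition

$$\Lambda=\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix},\qquad \mathbf X(k)=\mathbf U^H\mathbf W(k)=\begin{bmatrix}\mathbf X_1(k)\\ \mathbf X_2(k)\end{bmatrix}$$

where $\Lambda_1$ and $\mathbf X_1(k)$ are $p\times p$. The block $\mathbf X_2(k)$ represents the part of $\mathbf W(k)$ outside the principal subspace. The result of Hua and Chen is as follows.

*Theorem:* Suppose that $0<\alpha<1$, that $\mathbf X_1(0)$ is nonsingular, and that $\mathbf X_2(k)\to0$. Then $\mathbf X_1(k)$ tends to a unitary matrix.

The argument in [1] establishes this conclusion in the sense that all singular values of $\mathbf X_1(k)$ tend to one, and it takes $\mathbf C$ to be nonsingular. It is also conjectured in [1] that the hypothesis $\mathbf X_2(k)\to0$ is automatic when $\lambda_p>\lambda_{p+1}$. We do not treat that conjecture.

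## III. Proof by Averaging

We omit the index $k$ and use a prime for iteration $k+1$. The norm $\|\cdot\|$ is the spectral norm, and inequalities between Hermitian matrices are in the semidefinite order. The symbols $O$ and $o$ refer to $k\to\infty$ along the given trajectory.

Put $\mathbf B=(\mathbf X^H\Lambda\mathbf X)^{-1}$ and $\mathbf V=\Lambda\mathbf X\mathbf B$, with blocks $\mathbf V_i=\Lambda_i\mathbf X_i\mathbf B$. Then (1) and the definition of $\mathbf V$ give

$$\mathbf X'=(1-\alpha)\mathbf X+\alpha\mathbf V,\qquad \mathbf X^H\mathbf V=\mathbf I. \tag{2}$$

The iteration never breaks down. At $k=0$, we have $\mathbf X^H\Lambda\mathbf X\ge\lambda_p\mathbf X_1^H\mathbf X_1>0$. Whenever $\mathbf B$ exists, $\mathbf B\mathbf X^H\Lambda\mathbf X'=(1-\alpha)\mathbf I+\alpha\mathbf V^H\mathbf V$ is nonsingular, so $\Lambda\mathbf X'$ has full column rank and $\mathbf B'$ exists.

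We prove two lemmas. The first is the whole of what the proof of [1, Lemma 2] establishes. The second is a supplement: it shows that $\mathbf X_1$ cannot keep drifting along the unitary group, a point not addressed in [1].

*Lemma 1:* Under the hypotheses of the theorem, $\mathbf G=\mathbf X_1^H\mathbf X_1$ tends to $\mathbf I$. Equivalently, all singular values of $\mathbf X_1$ tend to one.

*Proof:* The weights $a=(1-\alpha)^2$, $b=\alpha^2$, and $c=2\alpha(1-\alpha)$ are positive and sum to one. By (2),

$$\mathbf X'^H\mathbf X'=a\,\mathbf X^H\mathbf X+b\,\mathbf V^H\mathbf V+c\,\mathbf I\ \ge\ c\,\mathbf I. \tag{3}$$

Let $\varepsilon=\|\mathbf X_2\|$, which tends to zero. Since $\mathbf X^H\mathbf X=\mathbf G+O(\varepsilon^2)$, we have $\mathbf G\ge(c/2)\mathbf I$ for large $k$. Also, $\mathbf X^H\Lambda\mathbf X\ge\lambda_p\mathbf G$. Thus $\mathbf X_1^{-1}$ and $\mathbf B$ are bounded for large $k$, and both $\mathbf V_2=\Lambda_2\mathbf X_2\mathbf B$ and $\mathbf X_2'$ are $O(\varepsilon)$. The relation $\mathbf X_1^H\mathbf V_1+\mathbf X_2^H\mathbf V_2=\mathbf I$ now yields

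$$\mathbf V_1=\mathbf X_1^{-H}+O(\varepsilon^2). \tag{4}$$

Hence $\mathbf V^H\mathbf V=\mathbf G^{-1}+O(\varepsilon^2)$, and (3) becomes

$$\mathbf G'=a\,\mathbf G+b\,\mathbf G^{-1}+c\,\mathbf I+O(\varepsilon^2). \tag{5}$$

In particular, $\|\mathbf G'\|\le a\|\mathbf G\|+O(1)$ with $a<1$, so $\mathbf G$ is bounded. Therefore

$$m=\limsup_{k\to\infty}\ \max\left(\|\mathbf G\|,\ \|\mathbf G^{-1}\|\right)$$

satisfies $1\le m<\infty$. Both $\mathbf G$ and $\mathbf G^{-1}$ lie between $(1/m-o(1))\mathbf I$ and $(m+o(1))\mathbf I$, so (5) implies

$$\left(\frac{1-c}{m}+c-o(1)\right)\mathbf I\ \le\ \mathbf G'\ \le\ \bigl((1-c)m+c+o(1)\bigr)\mathbf I. \tag{6}$$

If $m>1$, then $(1-c)/m+c>1/m$ and $(1-c)m+c<m$. By (6), the upper limits of $\|\mathbf G^{-1}\|$ and $\|\mathbf G\|$ would both be less than $m$, contrary to its definition. Thus $m=1$, and (6) gives $\mathbf G\to\mathbf I$. ■

Identity (3) is due to Hua and Chen, who use it only for a lower bound on the singular values in their Lemma 1. They also use (4), with an error $o(1)$. The new step is to read (3) as the average (5), whose term $c\mathbf I$ pulls both ends of the spectrum toward one. Comparing upper and lower limits is a standard device for scalar difference equations (e.g., see [6]).

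The proof also shows why PAST behaves differently. For $\alpha=1$, the weight $c$ vanishes, and if $\mathbf X_2=0$, then $\mathbf G$ alternates with its inverse. For $\alpha=1/2$ and $\mathbf X_2=0$, (2) is Newton's iteration for the polar decomposition [7].

For the supplement, we use the coordinates $\mathbf X_2\mathbf X_1^{-1}$ and the Sylvester operator, both familiar from the perturbation theory of invariant subspaces [8]. A sequence is said to *decay geometrically* if it is $O(r^k)$ for some $0<r<1$.

*Lemma 2:* Under the hypotheses of the theorem, $\mathbf X_1'-\mathbf X_1$ decays geometrically.

*Proof:* Take $k$ large. By (4),

$$\mathbf V_1-\mathbf X_1=\mathbf X_1^{-H}(\mathbf I-\mathbf G)+O(\varepsilon^2). \tag{7}$$

Since $\mathbf X_1'-\mathbf X_1=\alpha(\mathbf V_1-\mathbf X_1)$, it suffices to show that $\varepsilon$ and $\mathbf G-\mathbf I$ decay geometrically.

Put $\mathbf T=\mathbf X_2\mathbf X_1^{-1}$, which tends to zero, and $\mathbf R=\Lambda_2\mathbf T-\mathbf T\Lambda_1$. From (2),

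$$(\mathbf T'-\mathbf T)\mathbf X_1'=\alpha(\mathbf V_2-\mathbf T\mathbf V_1)=\alpha\mathbf R\mathbf X_1\mathbf B=\alpha\mathbf R\Lambda_1^{-1}\mathbf V_1.$$

Lemma 1 and (7) show that $\mathbf V_1-\mathbf X_1'=(1-\alpha)(\mathbf V_1-\mathbf X_1)\to0$. As $(\mathbf X_1')^{-1}$ is bounded,

$$\mathbf T'-\mathbf T=\alpha\mathbf R\Lambda_1^{-1}\left(\mathbf I+o(1)\right). \tag{8}$$

The entries of $\mathbf R$ are $R_{ij}=(\lambda_{p+i}-\lambda_j)T_{ij}$. Multiplying entry $(i,j)$ of (8) by $\lambda_{p+i}-\lambda_j$ gives

$$R_{ij}'=\left(1-\alpha+\alpha\frac{\lambda_{p+i}}{\lambda_j}\right)R_{ij}+o(1)\,\|\mathbf R\|_F$$

where $\|\cdot\|_F$ is the Frobenius norm. The factor in parentheses lies in $(0,1)$ unless $\lambda_{p+i}=\lambda_j$, and then $R_{ij}$ is identically zero. Hence $\|\mathbf R'\|_F\le(\rho+o(1))\|\mathbf R\|_F$ for a constant $\rho<1$. Thus $\mathbf R$ decays geometrically, and by (8), so does $\mathbf T'-\mathbf T$. Because $\mathbf T\to0$, summing these differences from $k$ to infinity shows that $\mathbf T$, and with it $\varepsilon=\|\mathbf T\mathbf X_1\|$, decays geometrically.

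Finally, (5) can be rearranged as

$$\mathbf G'-\mathbf I=(a\mathbf I-b\mathbf G^{-1})(\mathbf G-\mathbf I)+O(\varepsilon^2).$$

By Lemma 1, $\|a\mathbf I-b\mathbf G^{-1}\|\to|a-b|=|1-2\alpha|<1$. Therefore $\mathbf G-\mathbf I$ decays geometrically as well. ■

By Lemma 2, $\mathbf X_1(k)$ has a limit, and by Lemma 1, that limit is unitary. This proves the theorem.

## IV. Conclusions

For $0<\alpha<1$, once the component of the NIC weight matrix outside the principal subspace tends to zero, orthonormality follows from a single averaging relation for the Gram matrix. This gives the result of Hua and Chen without their case analysis. A short further argument shows that, under the same hypotheses, the weight matrix converges geometrically to an orthonormal basis of that subspace, even if the covariance matrix is singular or has no gap after its $p$th eigenvalue. As in [1], convergence of the subspace is an assumption.
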